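# More-or-Less CP-Networks Without Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

More-or-less CP-nets are multi-valued CP-nets in which dominance testing is no harder than in the binary case. They place two constraints on every variable: its rankings are monotonic, and its children see only on which side of one break point its value lies. We ask what the break point achieves by itself. On polytrees of bounded indegree it is enough: dominance is decidable in polynomial time for arbitrary rankings of finite domains, although the shortest flipping sequence on $n$ variables can have length $2^{\Omega(\sqrt n)}$. On directed-path singly connected graphs, replacing monotonic rankings by single-peaked ones raises the complexity from NP-complete to PSPACE-complete, even with at most 13 values and four parents per variable. Finally, with arbitrary rankings, a second break point at one variable makes dominance NP-hard on trees.

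## 1 Introduction

Many preferences over ordered values have a best value in the middle, and that value often depends on the circumstances. You might like to dine at about six on a workday and at about eight on a holiday. Your other preferences may depend on the hour much more coarsely: up to seven you would rather cook, and after seven you would rather eat out.

Conditional preferences of this kind are represented by CP-nets [2]. A central task for a CP-net is *dominance testing*, that is, deciding whether it entails that one outcome is better than another. Yaman and desJardins [13] introduced *more-or-less CP-nets*, a multi-valued class in which this task is no harder than in binary nets of similar structure. Each variable is always ranked in increasing or decreasing order, and it has a single break point at which the preferences of its children may change.

The dinner example satisfies the second constraint but not the first. Yaman and desJardins handle a fixed ideal value by re-encoding the variable as its distance from that value, and they leave general peaks for future work. That re-encoding is not available when the ideal value moves. This suggests a question about their definition: *if the single break point is kept and monotonicity is dropped, does dominance remain as easy as in the binary case?*

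The answer depends on the graph. The last two columns below are our results.

| Graph | More-or-less nets | One break point, single-peaked rankings | One break point, any rankings |
|---|---|---|---|
| Polytree of bounded indegree | P | P, with short flipping sequences | P, but sequences can be superpolynomial |
| Directed-path singly connected | NP-complete | PSPACE-complete | PSPACE-complete |

Sections 2 and 3 give the background and the model. Section 4 treats polytrees. Section 5 treats more general graphs and a second break point. We end with related work and open questions.

## 2 Background on CP-Nets

A CP-net is a directed graph on variables with finite domains. All our nets are acyclic. For each assignment to the parents $Pa(X)$ of a variable $X$, the table of $X$ contains a *row*, which is a strict total order on $Dom(X)$. Rows are listed explicitly, and we write them from worst to best. We use $n$ for the number of variables, $d\ge2$ for a bound on the domain sizes, and $k\ge1$ for a bound on the indegree.

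An *outcome* assigns a value to every variable. An *improving flip* changes one variable to a value that is better in its current row. An outcome $p$ dominates a different outcome $o$ iff a sequence of improving flips leads from $o$ to $p$ [2]. We regard the start $o$ and the target $p$ as part of the net, and call such a sequence a *run*.

A graph is a *polytree* if it has no undirected cycle. It is *directed-path singly connected* (DPSC) if there is at most one directed path between any two variables. Every polytree is DPSC. Let $An(X)$ consist of $X$ and its ancestors. A graph is DPSC iff, for every $X$, the sets $An(U)$ with $U\in Pa(X)$ are pairwise disjoint.

For binary nets, dominance is polynomial on polytrees of bounded indegree and NP-complete on DPSC graphs [2, 3].

## 3 Break-Point CP-Nets

**Definition 1 (Break-Point CP-net)** *In a break-point CP-net, each domain is linearly ordered by an axis $<$ and is cut into a lower interval, category 0, and an upper interval, category 1. The row of each variable depends only on the categories of its parents. A flip that changes the category of a variable is a crossing.*

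A more-or-less CP-net is a break-point CP-net in which every row is the axis or its reverse. A break-point CP-net is *single-peaked* if, in every row, preference increases along the axis up to the best value and decreases after it. Binary and more-or-less nets are single-peaked.

In a more-or-less net, it suffices to flip each variable to one of two representative values [13]. The next example shows that this fails for single-peaked nets.

**Example 1 (Ladder)** Let $K$ be even. The values are *levels* $0,\dots,K$, and the axis is

$$K<\dots<4<2<0\;\mid\;1<3<\dots<K-1,$$

where the bar marks the break point. A ranking is single-peaked whenever it prefers the lower of any two levels of equal parity.

For $v\in\{0,1\}$, obtain the row $R_v$ from $K\prec K-1\prec\dots\prec0$ by exchanging $\ell$ and $\ell-1$ for every $\ell\in\{1,\dots,K\}$ with $\ell\equiv v\pmod 2$. For $K=4$,

$$R_0:\ 3\prec4\prec1\prec2\prec0,\qquad R_1:\ 4\prec2\prec3\prec0\prec1.$$

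Both rows are single-peaked. Under $R_v$, the only flips that raise the level go from $\ell-1$ to $\ell$ with $\ell\equiv v$. A climb from $0$ to $K$ must therefore use every value.

**Lemma 1** *Let $V$ start in category 0. Consider $r+1$ disjoint stretches of a run in which $X$ moves among the levels under $R_v$, where $v$ is the current category of $V$. If the first $r$ stretches take $X$ from $0$ to $K$, and the last takes it from $0$ to $s$, then $V$ crosses at least $rK+s$ times.*

*Proof.* In each stretch, the first arrival at a level $\ell\ge1$ comes from $\ell-1$, at a moment when $V$ is in category $\ell\bmod2$. Since $K$ is even, this gives $rK+s$ successive moments at which the categories of $V$ are $1,0,1,0,\dots$ ∎

## 4 Reasoning with Break-Point CP-Nets

On a polytree, all that a child needs to know about a parent's ancestors is how often they allow that parent to cross. We first make this precise.

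**Definition 2 (Local Walk)** *The local graph of $X$ has vertices $(u,x)$, where $u\in\{0,1\}^{Pa(X)}$ and $x\in Dom(X)$. For each parent $U$, a $U$-step toggles the $U$-coordinate of $u$. A flip goes from $(u,x)$ to $(u,x')$ when $x\prec x'$ in row $u$. A local walk is a walk from the vertex given by $o$ to the vertex given by $p$.*

Every run induces a local walk for each variable. The next lemma gives a converse.

**Lemma 2** *In a break-point CP-net on a polytree, choose a local walk $w_X$ for every $X$. Suppose that, for every edge $U\to X$, the number of $U$-steps in $w_X$ is at most the number of crossings in $w_U$. Then there is a run in which each $X$ makes exactly the flips of $w_X$.*

*Proof.* The two numbers have equal parity, since each is odd iff $o(U)$ and $p(U)$ lie in different categories. Append pairs of $U$-steps to $w_X$ until the numbers are equal. Identify the $i$th $U$-step of $w_X$ with the $i$th crossing of $w_U$. Each $w_X$ is now a linear order on the flips of $X$ and the crossings of its parents.

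We merge these orders within each connected component, adding one variable at a time. Suppose that the orders of a connected set $S$ have been merged, and let $X\notin S$ be adjacent to $S$. There is no undirected cycle, so exactly one edge joins $X$ to $S$, and no variable outside $S\cup\{X\}$ is adjacent to both. Hence the only flips shared by $w_X$ and the merged order are the crossings of the tail of that edge. Both orders list them in the same sequence. Two linear orders that agree on their intersection have a common linear extension, so $w_X$ can be merged in.

Execute the flips in the final order, one component after another. At each flip of $X$, its parents are in the categories prescribed by $w_X$. Thus every flip is improving. ∎

**Definition 3 (Capacity)** *In topological order, define $m(X)$ as the largest number of crossings in a local walk of $X$ that has at most $m(U)$ $U$-steps for each parent $U$. It is undefined if no such walk exists or if the capacity of a parent is undefined.*

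A variable makes at most $d-1$ consecutive flips under one row. Hence $m(X)\le(d-1)(1+\sum_U m(U))$, and so $1+m(X)\le d\prod_U(1+m(U))$. On a polytree, induction gives

$$1+m(X)\le d^{|An(X)|}\le d^n. \tag{1}$$

**Lemma 3** *A break-point CP-net on a polytree has a run iff all its capacities are defined.*

*Proof.* Given a run, consider its local walks in topological order. By induction, each $m(X)$ is defined and is at least the number of crossings of $X$ in the run. Conversely, apply Lemma 2 to walks that attain the capacities. ∎

Capacities can be exponentially large, so we must compute them without listing the walks. We use two known results.

- **Letter counts** [11]. Take a nondeterministic finite automaton with $q$ states and $\kappa$ letters. The vectors of letter counts of its accepted words form a union of sets $\{b+\lambda_1g_1+\dots+\lambda_jg_j:\lambda_i\in\mathbb N\}$, each with $j\le\kappa$. Such a representation is computable in time $2^{O(\kappa^2\log(\kappa q))}$.
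- **Integer programming** [9]. Feasibility of an integer linear program with $\kappa$ variables is decidable in time $\kappa^{O(\kappa)}$ times a polynomial in its binary length.

**Theorem 1** *Dominance in break-point CP-nets on polytrees is decidable in time $(2^kd)^{O(k^2)}n^{O(1)}$. In particular, it is polynomial for every fixed bound on the indegree, whatever the rankings and domain sizes.*

*Proof.* Compute the capacities in topological order. To compute $m(X)$, regard the local graph as an automaton that accepts the local walks. It has at most $2^kd$ states and $k+2$ letters: one for each parent, one for crossings of $X$, and one for other flips of $X$.

Compute the representation of its letter counts. Within each set of the union, we ask for at most $m(U)$ $U$-steps for every parent $U$, and at least $t$ crossings. This is an integer program in at most $k+2$ variables. By (1), binary search over $0\le t<d^n$ finds $m(X)$ or shows that it is undefined, and all capacities have $O(n\log d)$ bits. The two cited bounds give the running time, and Lemma 3 gives the answer. ∎

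For single-peaked rankings, a positive answer also has a short witness.

**Theorem 2** *If a single-peaked break-point CP-net on a polytree has a run, then it has one with at most $2dn^2$ flips. No bound on the indegree is needed.*

*Proof.* We begin with a shortcut. Suppose that $X$ takes successive values $a_0,a_1,\dots,a_j$, with $a_0$ in one category and all the others in the other. We claim that one of these $j$ flips uses a row in which $a_0\prec a_j$.

By symmetry, let $a_0$ be in the lower category. Take the first $i$ with $a_i\ge a_j$ on the axis, so that $a_0\le a_{i-1}<a_j\le a_i$. The row of the $i$th flip has $a_{i-1}\prec a_i$, so its peak lies above $a_{i-1}$ on the axis. Single-peakedness gives $a_0\preceq a_{i-1}\prec a_j$, as claimed.

Now take a run. For each variable, list its flips together with the vectors of parent categories under which they occur. We shorten these lists, always keeping a subsequence of the vectors. A list of $f$ flips becomes a local walk when we join the start vector, the listed vectors and the target vector by shortest paths. For each parent $U$, this walk has at most $f+1$ $U$-steps, and no more $U$-steps than the original walk.

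Process children before parents. At $X$, let $t$ be the largest number of $X$-steps in the shortened walk of a child, or $0$ if there is no child. The list of $X$ has at least $t$ crossings. Shorten it as follows.

1. While it has at least $t+d$ crossings, delete a shortest piece that starts and ends at the same value. Such a piece exists and has at most $d$ flips, so at least $t$ crossings remain.
2. Use the shortcut to replace each crossing, together with the non-crossing flips that directly follow it, by a single crossing.
3. Before the first crossing, delete pieces that start and end at the same value. At most $d-1$ flips remain there.

The result has at least $t$ crossings and fewer than $t+2d$ flips. It therefore uses at most $t+2d$ steps of each parent. By induction $t\le2d(n-1)$, so each variable makes at most $2dn$ flips. Lemma 2 combines the walks into a run. ∎

For arbitrary rankings there is no such polynomial bound. To show this we need two components, which we will use again in Section 5.

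A *gate* for a Boolean function $f$ of its parents' categories is a binary variable that always prefers the current value of $f$. Its start and target are the values of $f$ at $o$ and at $p$. A gate crosses at most as often as $f$ changes. When it is added to a net, every run extends to one with equality: flip the gate after each change of $f$.

An *$M$-clock* is a polytree whose edges all lead towards one output variable. The output starts in category 0, crosses at most $M$ times in every run, and crosses exactly $M$ times in some run. We name a clock by its output. Every clock that we add consists of fresh variables, so its run can be advanced to the next output crossing whenever we wish.

A *period* of a variable is a maximal stretch of a run in which its category is constant.

**Lemma 4** *For every $M\ge0$, one can construct, in time polynomial in $\log(M+2)$, a single-peaked $M$-clock with $O(\log(M+2))$ variables, each having at most four values and two parents.*

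*Proof.* A binary root gives a 0-clock or a 1-clock. An XOR gate on an $M$-clock and an $M'$-clock gives an $(M+M')$-clock.

To double a clock with $M$ even, give it a child with axis $1<2\mid3<4$, whose start and target are both $2$. Its rows are

$$4\prec1\prec3\prec2\ \text{ in parent category 0},\qquad 1\prec2\prec3\prec4\ \text{ in parent category 1}.$$

Both are single-peaked. The child cannot move in the parent's first period. In each following pair of periods it crosses at most $1+3$ times. The flips $2\to4$ and then $4\to1\to3\to2$ attain this bound, so the child is a $2M$-clock.

Finally, write $M=2\cdot(2\lfloor M/4\rfloor)+(M\bmod4)$ and recurse on the even number $2\lfloor M/4\rfloor\le M/2$. ∎

**Theorem 3** *There is an infinite family of break-point CP-nets on polytrees, with at most ten values and two parents per variable, in which a run exists but every run has $2^{\Omega(\sqrt n)}$ flips.*

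*Proof.* Let $V$ start in category 0, and let $U$ be a $2r$-clock. Add a variable $X$ with parents $V$ and $U$. Its category 0 consists of levels $0,\dots,8$, and its category 1 consists of two values $\alpha,\beta$. Its start and target are $0$.

When $U$ is in category 0, $\alpha$ is worst, $\beta$ is best, and the levels are ranked by $R_v$, where $v$ is the category of $V$. When $U$ is in category 1, the row is

$$8\prec\alpha\prec7\prec6\prec\dots\prec1\prec\beta\prec0.$$

If $V$ crosses $8r$ times, then $X$ can cross $4r$ times. Raise $X$ by one level after each crossing of $V$. Whenever it reaches $8$, let $U$ cross, flip $8\to\alpha\to1\to\beta\to0$, and let $U$ cross back.

Conversely, suppose that $X$ crosses at least $4r$ times. Put $\pi(8)=0$, $\pi(\alpha)=1$, $\pi(1)=\dots=\pi(7)=2$, $\pi(\beta)=3$ and $\pi(0)=4$. The *excess* of a period of $U$ is the number of crossings of $X$ in it, minus the net increase of $\pi$. Since $X$ ends where it starts, the excesses sum to at least $4r$.

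In a category-1 period, $\pi$ never falls and every crossing raises it, so the excess is at most $0$. In a category-0 period the possibilities are as follows.

| Movement of $X$ | Excess |
|---|---|
| from a level to a level | at most 4, with equality only from $0$ to $8$ |
| from $\alpha$ to a level, or from a level to $\beta$ | at most 2 |
| from $\alpha$ to $\beta$, or staying at $\alpha$ or at $\beta$ | at most 0 |

There are at most $r+1$ category-0 periods. The last ends with $X=0$, so its excess is at most $0$. Hence $r$ others take $X$ from $0$ to $8$, without leaving the levels. By Lemma 1, $V$ crosses at least $8r$ times.

Now let $V_h$ be a $2^{h+2}$-clock. For $i=h-1,\dots,0$, obtain $V_i$ from $V_{i+1}$ by this construction with $r=2^i$. Give $V_0$ a ladder child that must climb from $0$ to $4$. A run exists, and in every run each $V_i$ crosses at least $2^{i+2}$ times. The graph is a polytree with $O(h^2)$ variables. ∎

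## 5 More Complex Networks

On a DPSC graph, all runs of a more-or-less net are short. A monotonic variable crosses at most once under a fixed row, so by induction $X$ crosses at most $|An(X)|$ times and flips at most $dn$ times. Dominance is therefore in NP, and it is NP-hard already for binary nets [2].

With peaks, a net can both supply exponentially many crossings and demand them. Lemma 4 provides the supply. We now construct the demand.

**Definition 4 (Quota)** *A quota is a pair $(V,t)$, where $V$ starts in category 0 and $t\ge0$ is written in binary. A run meets the quota if $V$ crosses at least $t$ times.*

By Theorem 2, a small single-peaked polytree cannot enforce a large quota. Undirected cycles make it possible.

**Lemma 5** *Let $N$ be a single-peaked break-point CP-net on a DPSC graph, with a list of quotas. In polynomial time one can extend it to another such net $N'$, so that $N'$ has a run iff $N$ has a run meeting all the quotas. Each new variable has at most 13 values and two parents.*

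*Proof.* We first replace one quota $(V,t)$ by two smaller ones. Write $t=12r+s$ with $0\le s<12$. Add the following components. In conditions on $U$ and $W$, their names stand for their categories.

- Two $2r$-clocks $U$ and $W$.
- A variable $X$ with parents $V$ and $U$, with the domain and axis of the ladder for $K=12$. Its start is $0$ and its target is $s$. When $U=0$, its row is $R_v$, where $v$ is the category of $V$. When $U=1$, its row is
$$Q:\quad 12\ \prec\ 11\ \prec\ 10\prec8\prec6\prec4\prec2\ \prec\ 9\prec7\prec5\prec3\prec1\ \prec\ 0.$$
- A gate $Y$ for "$W=1$ and $X$ is in category 0".
- A gate $Z$ for "$U=1$ and $W=0$".

The row $Q$ is single-peaked by the criterion in Example 1. It consists of five blocks that alternate between the categories. Thus $X$ crosses at most four times in a period with $U=1$, and it crosses four times only if it goes from $12$ to $0$.

Both gates start at $0$. The new quotas are $(Y,6r)$ and $(Z,4r)$.

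*The new quotas imply the old one.* The clocks cross at most $4r$ times in total. So $Z$ crosses at most $4r$ times, and it meets its quota only if every crossing of $U$ or $W$ changes its function. Entering the state $(U,W)=(0,1)$ does not change that function. Hence $W=1$ implies $U=1$ throughout the run.

The function of $Y$ changes only when $W$ crosses, or when $X$ crosses while $W=1$. There are at most $2r$ changes of the first kind. So $X$ crosses at least $4r$ times while $W=1$, and therefore while $U=1$. There are at most $r$ periods with $U=1$. It follows that there are exactly $r$, and that each takes $X$ from $12$ to $0$.

The periods with $U=0$ must then take $X$ from $0$ to $12$ a total of $r$ times, and finally from $0$ to $s$. By Lemma 1, $V$ crosses at least $12r+s=t$ times.

*A run meeting the old quota extends to one meeting the new quotas.* Raise $X$ by one level after each of the first $t$ crossings of $V$. Whenever $X$ reaches $12$, insert

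$$U\to1,\quad W\to1,\quad X:12\to11\to10\to9\to0,\quad W\to0,\quad U\to0,$$

and let the gates follow their functions. Each of the $r$ insertions gives six crossings of $Y$ and four of $Z$. At the end $X=s$, and we finish the runs of the clocks. No flip of an old variable is affected.

*Iteration.* Repeating this replacement directly would double the number of quotas in each round. We avoid that by combining the quotas on the gates $Z$.

Given quotas $(V_1,t_1),\dots,(V_q,t_q)$, apply the construction to each, obtaining $r_j$, $Y_j$ and $Z_j$. Join $Z_1,\dots,Z_q$ by a tree of two-parent XOR gates with output $Z^*$. Replace their quotas by the single quota $(Z^*,4\sum_j r_j)$. Each $Z_j$ crosses at most $4r_j$ times, so this quota implies all those that it replaces. Conversely, if those quotas are met, letting the XOR gates follow their functions meets the new one.

One round thus increases the number of quotas by one and reduces their sum to

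$$10\sum_j r_j\le\frac56\sum_j t_j.$$

If the initial sum is $T$, all quotas are zero after $O(\log(T+2))$ rounds and can be dropped. Each replacement adds $O(\log(T+2))$ variables, so the construction is polynomial.

It remains to check the graph. In each of the parent pairs $(V,U)$, $(X,W)$ and $(U,W)$, the second member is a fresh clock that shares no variable with the ancestor set of the first. The sets $An(Z_j)$ are pairwise disjoint, because each consists of $Z_j$ and its own two clocks. Thus the parents of every new variable have disjoint ancestor sets, and the graph remains DPSC. ∎

**Theorem 4** *Dominance in break-point CP-nets on DPSC graphs is PSPACE-complete. This holds even for single-peaked nets with at most 13 values and four parents per variable.*

*Proof.* A run can be guessed one flip at a time, so the problem lies in NPSPACE = PSPACE.

For hardness we use the following PSPACE-complete problem [7]. Given a 3-CNF formula $\varphi$ on $x_1,\dots,x_h$ and two solutions $a$ and $b$, is there a path of solutions from $a$ to $b$ that changes one variable at a time?

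We first arrange that, if a path exists, there is one on which every variable changes. Introduce variables $y_1,\dots,y_h,g$. Let $\psi$ contain $C\vee g$ for every clause $C$ of $\varphi$, together with

$$\neg y_i\vee(x_i=b_i)\vee g\quad(i\le h),\qquad \neg y_{i+1}\vee y_i\quad(i<h),\qquad \neg g\vee y_h.$$

Extend $a$ to $a'$ by setting the new variables to $0$. Extend $b$ to $b'$ by setting them to $1$. Both are solutions of $\psi$.

On a path of solutions of $\psi$ from $a'$ to $b'$, consider the moment just before $g$ first becomes $1$. All $y_i$ are then $1$, so $x=b$, and $\varphi$ has held up to that moment. Conversely, given a simple path from $a$ to $b$, follow it, set $y_1,\dots,y_h,g$ to $1$ in turn, and then change each $x_i$ twice. This path from $a'$ to $b'$ changes every variable and has length at most $L=2^h+3h+1$.

For each variable $z$ of $\psi$, choose $M_z\in\{L,L+1\}$ with $M_z\equiv a'_z+b'_z\pmod2$, and create an $M_z$-clock. Read the truth value of $z$ as $a'_z$ XOR the category of this clock. The start then represents $a'$, and the target represents $b'$.

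For each clause $C$ of $\psi$, create a gate $G_C$ whose parents are the at most four clocks of its variables. Its function is the parity of their categories, complemented when $C$ is false. This function is initially $0$. A crossing of a parent changes it iff the truth value of $C$ stays the same. Impose the quota

$$\Big(G_C,\ \sum_{z\text{ in }C}M_z\Big).$$

If a run meets this quota, every crossing of a parent of $G_C$ must change the function, so $C$ remains true. A run meeting all the quotas therefore traces a path of solutions from $a'$ to $b'$.

Conversely, take a path of length at most $L$ that changes every variable. For each $z$, traverse one of its $z$-edges back and forth until $z$ changes exactly $M_z$ times. The parity of $M_z$ permits this. Advance the clocks along the resulting path and let the gates follow their functions. This run meets all the quotas.

The net is single-peaked and DPSC, so Lemma 5 removes the quotas. The start and target differ at the clock of $g$, so the existence of a run is a dominance query. ∎

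Finally, we show that the break-point hypothesis of Theorem 1 cannot be relaxed to two break points unless P = NP. A variable with two break points has three categories, which are intervals of its axis, and its children depend only on its category.

**Theorem 5** *With arbitrary rankings and unbounded domains, dominance is NP-hard on directed trees of depth two in which one variable has two break points and all others have one.*

*Proof.* Given words over $\{1,2\}$ and a number $L$, it is NP-complete to decide whether the words have a common supersequence of length at most $L$ [12]. We may assume that the words are nonempty and that $L$ lies between $1$ and their total length.

The root has $2L$ values. Its ranking alternates between the categories, with the worst value in category 0. It must go from its worst value to its best. It has at most $2L$ periods, and it can have exactly $2L$.

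Its child $X$ has values $c_0,\dots,c_L$ and $a_j,b_j,u_j,v_j$ for $1\le j\le L$. The $u_j$ form category 1, the $v_j$ form category 2, and the rest form category 0. Its start is $c_0$ and its target is $c_L$. Its two rows consist of the following blocks:

$$\begin{aligned}
\text{root category 0:}&\quad c_{j-1}\prec a_j\prec u_j\prec b_j\prec v_{j-1} &&(1\le j\le L+1),\\
\text{root category 1:}&\quad u_{j+1}\prec a_j\prec v_j\prec b_j\prec c_j &&(0\le j\le L).
\end{aligned}$$

Undefined values are omitted, and blocks with larger $j$ are worse.

Give $c_j,v_j,u_{j+1}$ height $2j$, and give $a_j,b_j$ height $2j-1$. The height of $X$ rises by at most one in each period of the root. To reach $c_L$, it must rise by exactly one in each of $2L$ periods, so $X$ stays within one block in each period.

Period $2j-1$ therefore ends at $a_j$ or $b_j$, and period $2j$ ends at $v_j$ or $c_j$. The value $v_j$ is excluded: it is not the target, and it is best in its block of the next row. Hence these two periods take $X$ from $c_{j-1}$ to $c_j$. If the row changes at $a_j$, then $X$ can visit $v_j$ but not $u_j$. If it changes at $b_j$, then $X$ can visit $u_j$ but not $v_j$. So the nonzero categories visited by $X$ spell a word of length at most $L$, with category 0 after each letter, and every such word is possible.

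For each input word, insert a $0$ after every letter to obtain $e_1\dots e_q$. Give $X$ a child with levels $0,\dots,q$, start $0$ and target $q$. Its row for category $e$ is obtained from $q\prec\dots\prec0$ by exchanging $\ell$ and $\ell-1$ whenever $e_\ell=e$. These exchanges are disjoint, because consecutive letters differ. This child can reach its target iff $e_1\dots e_q$ is a subsequence of the categories visited by $X$. A run therefore exists iff the required supersequence exists. ∎

## 6 Related Work

The closest work is that of Yaman and desJardins [13], from which we take the break-point constraint. Their method relies on two representative values per variable. Example 1 rules this out for our class, and Theorem 3 rules out any polynomial method that lists a flipping sequence.

For binary nets, Boutilier et al. [2] relate the complexity of dominance to the graph, and Bigot et al. [1] give a linear-time test on trees. The idea of propagating a maximal number of value changes through a polytree is due to Brafman and Domshlak [3]. Their variables are binary and need at most $n$ changes each. Lemmas 2 and 3 adapt that idea to crossings, and the theorem of Kopczyński and To [11] handles the exponential counts that result. We know of no published polynomial dominance test on polytrees that allows arbitrary rankings of unbounded domains. In planning, a binary root is known to make forks tractable [10], and Jonsson and Bäckström [8] exhibit a class with tractable plan existence and exponentially long plans.

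Goldsmith et al. [6] prove that dominance is PSPACE-complete when directed cycles are allowed. The nets in Theorem 4 are acyclic and DPSC, and each variable shows its children only one bit. Forcing a construction to use all its available value changes is a device found in the NP-hardness proofs of Giménez and Jonsson [4, 5]. Lemma 5 enforces counts given in binary, using only complete single-peaked rankings. Giménez and Jonsson [4] also prove NP-completeness for binary polytree CP-nets with partially specified tables and unbounded indegree, a setting outside Theorem 1.

## 7 Conclusions and Future Work

The two constraints of more-or-less CP-nets play different roles. On polytrees of bounded indegree, the single break point alone gives a polynomial dominance test, so moving peaks and all other rankings can be admitted. On DPSC graphs, monotonicity keeps dominance in NP, and weakening it to single-peakedness makes the problem PSPACE-complete.

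We have not minimized the domain size in Theorem 4. It is also open whether that theorem holds when the values are equally spaced and every row ranks them by distance from an ideal point. Finally, it would be useful to know whether the dependence on $d$ in Theorem 1 can be reduced from $d^{O(k^2)}$ to $d^{O(k)}$.

## References

[1] D. Bigot, H. Fargier, J. Mengin and B. Zanuttini. Probabilistic conditional preference networks. *UAI*, 2013.

[2] C. Boutilier, R. Brafman, C. Domshlak, H. Hoos and D. Poole. CP-nets: A tool for representing and reasoning with conditional ceteris paribus preference statements. *JAIR* 21, 2004.

[3] R. Brafman and C. Domshlak. Structure and complexity in planning with unary operators. *JAIR* 18, 2003.

[4] O. Giménez and A. Jonsson. The complexity of planning problems with simple causal graphs. *JAIR* 31, 2008.

[5] O. Giménez and A. Jonsson. Planning over chain causal graphs for variables with domains of size 5 is NP-hard. *JAIR* 34, 2009.

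[6] J. Goldsmith, J. Lang, M. Truszczyński and N. Wilson. The computational complexity of dominance and consistency in CP-nets. *JAIR* 33, 2008.

[7] P. Gopalan, P. Kolaitis, E. Maneva and C. Papadimitriou. The connectivity of Boolean satisfiability: Computational and structural dichotomies. *SIAM Journal on Computing* 38, 2009.

[8] P. Jonsson and C. Bäckström. Tractable plan existence does not imply tractable plan generation. *Annals of Mathematics and Artificial Intelligence* 22, 1998.

[9] R. Kannan. Minkowski's convex body theorem and integer programming. *Mathematics of Operations Research* 12, 1987.

[10] M. Katz and C. Domshlak. Implicit abstraction heuristics. *JAIR* 39, 2010.

[11] E. Kopczyński and A. W. To. Parikh images of grammars: Complexity and applications. *LICS*, 2010. The form used here is Theorem 4.1 of A. W. To, Parikh images of regular languages: Complexity and applications, arXiv:1002.1464.

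[12] K.-J. Räihä and E. Ukkonen. The shortest common supersequence problem over binary alphabet is NP-complete. *Theoretical Computer Science* 16, 1981.

[13] F. Yaman and M. desJardins. More-or-less CP-networks. *UAI*, 2007. arXiv:1206.5284.
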